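\documentclass[a4paper,10pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage{geometry}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{indentfirst}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Examples}[Theorem]{Examples}
\newtheorem*{notation}{Notation}

\newcommand{\R}{{\mathbb R}}
\newcommand{\PP}{{\mathcal P}}
\newcommand{\OO}{{\mathcal O}}
\newcommand{\inn}{\operatorname{in}}
\newcommand{\out}{\operatorname{out}}

\title{Burning the Walraswap surplus: manipulation-proof batch exchange with external AMMs}
\author{Claude}
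\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Walraswap \cite{Walraswap} clears orders at a Walrasian equilibrium, draws liquidity from external automated market makers (AMMs), and relies on governance to keep its solvers honest. We study a solver that is not trusted. It controls one block, has an arbitrary linear valuation of the tokens, censors and inserts orders, and trades with the AMMs after the batch. The batch must use a fixed list of pools in their start-of-block states. We prove that, if the surplus of the external swaps is burned, the solver never benefits from placing an order that loses money at its own valuation, which is the opening move of a sandwich attack. This holds for any number of tokens, for monotone pairwise orders, and for two-token pools whose fees are not reinvested. For fee-free pools we prove a converse. Among uniform-price rules that treat each pool separately and trade with it at least up to the clearing price, no other rule has this property in all markets. We also bound the gain of the solver, and the rates that an optimizing solver sets, independently of the traders' limit prices. For fee-free constant-product pools that quote the solver's valuation, and to leading order for small market orders, no self-financed mechanism that fills the orders at nearly fair rates leaves less extractable value.
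\end{abstract}

\section{Introduction}

The producer of a block can profit from the swaps that it contains \cite{Flash}. In a {\it sandwich attack}, it first trades at a loss to push the price of an AMM, then lets a victim trade at the distorted price, and finally trades the price back. The profit is governed by the victim's slippage tolerance. Batch exchanges with uniform prices \cite{Speedex}, \cite{Augmenting} are meant to stop this, since buying and reselling within one batch earns nothing.

Most liquidity, however, is held by independent AMMs. Yuhjtman \cite[Theorem 6.4]{Walraswap} showed how a uniform-price batch can use them. Each AMM is represented by a virtual agent, the batch clears at a Walrasian equilibrium, and the actual swaps leave a nonnegative surplus of every token. This does not yet control the {\it solver}, who assembles the batch. The solver can omit orders. It can also place the first leg of a sandwich inside the batch and the last leg outside it, because the AMMs remain open afterwards. Manipulation by the solver is singled out in \cite[\S 8.1.2]{Walraswap} as the main difficulty of the design. The remedy proposed there is an allowlist of solvers supervised by token holders, and part or all of the surplus may be paid to the solver \cite[\S\S 8.9, 8.10]{Walraswap}.

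Can the settlement rule itself discipline an anonymous solver that also builds the block? We show that it can, and that the instrument is the surplus. The {\it burning rule} is the construction of \cite{Walraswap} with the whole surplus withheld from the solver. It is applied to a fixed list of pools in their start-of-block states. The solver controls one block and has a linear valuation that the protocol need not know. We call the exchange rates of that valuation {\it fair}. A strategy is {\it truthful} if the solver's own orders all trade at rates that are fair or better for the solver. Our results are the following.

\medskip
(a) {\it The burning rule is manipulation-proof} (Theorem \ref{thm:main}). Take any monotone pairwise orders and any network of two-token pools whose fees are not reinvested. Whichever orders the solver censors, a strategy that is not truthful is strictly less profitable than a truthful one in which every exchange rate is at least as close to fair.

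\medskip
(b) {\it For fee-free pools it is the only such rule} (Theorem \ref{thm:unique}), among uniform-price rules that treat each pool separately, trade with it at least up to the clearing price, and work for any number of tokens. Average pricing fails. Paying the solver any part of the surplus fails. Even burning the whole surplus fails if it is collected in the output token.

\medskip
(c) {\it Extraction is limited by liquidity, whatever the limit prices} (Theorem \ref{thm:bounds}). Consider in particular a connected network of fee-free constant-product pools that start at fair rates. An optimizing solver gives every included order from $i$ to $j$ at least $\exp(-XR_{ij})$ times the fair rate. Here $X$ is the size of the genuine orders and $R_{ij}$ is an effective resistance (Theorem \ref{thm:cp}). For small market orders on such a network, the solver's gain is, to leading order and on every instance, the least possible among self-financed mechanisms that fill the orders at nearly fair rates (Theorem \ref{thm:lower}).

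\medskip
The closest positive results concern two tokens and a mechanism that controls all the trades of the pool within the block. Ferreira and Parkes \cite{FP} obtain price guarantees from a verifiable sequencing rule; like us, they use the start-of-block state and consider a single block. Chan, Wu and Shi \cite{CWS} deny the builder any risk-free profit. Canidio and Fritsch \cite{FMAMM} let a pool trade only in batches, at its final marginal price, and rely on competing arbitrageurs. Otter, by Shi, Zhang, Chung and Li \cite{Otter}, directs a residual surplus away from the builder. Its incentive guarantees are stronger than ours, but they require censorship resilience, and its authors prove that they are unattainable without it. Burning is also the central device of transaction fee mechanism design \cite{TFM}.

For many tokens, Ramseyer, Goyal, Goel and Mazi\`eres \cite{Augmenting} show that a risk-free round trip between the batch and the pools is excluded when the final marginal prices equal the batch prices. That criterion does not say how a solver with capital behaves, and it does not distinguish among the ways of collecting the surplus. It is known that such a solver can extract value from a batch auction \cite{Mazorra}, \cite{BatchMEV}. We are not aware of an earlier guarantee against it for arbitrary networks of external pools.

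Manipulation-proofness is weaker than incentive compatibility, which already conflicts with uniform pricing and local efficiency for two tokens \cite{Trilemma}. Our solver still chooses its quantities strategically, and it still censors the orders that would trade at a better than fair rate. Subsection \ref{subsec:censorship} discusses this remaining censorship.

\subsection{Paper structure and by-products}

Section \ref{section:rules} defines orders, pools and the class of rules. Section \ref{section:solver} reduces the solver's problem to the choice of a price vector. Sections \ref{section:main}, \ref{section:unique} and \ref{section:bounds} prove (a), (b) and (c), and Section \ref{section:protocol} draws the consequences for the protocol.

Two virtual agents are constructed in \cite{Walraswap}, and one of them is preferred because it is monotone. Theorem \ref{thm:unique} shows that incentives force the same choice. Proposition \ref{prop:lone} treats the classical sandwich target, an order that is alone in the batch. Appendix \ref{app:multi} extends (a) to fee-free pools with more than two tokens that are substitutes, such as weighted geometric mean pools.

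\begin{notation} $ $

\noindent $\bullet$ The tokens are $I_n=\{1,\dots,n\}$, prices belong to $\PP_n=(\R_{>0})^n$, and $e_i$ is the $i$-th basis vector.

\noindent $\bullet$ Each order, and each direction of a pool, has an input token and a different output token. For such an object $a$ and $p\in\PP_n$, we write $r_a=p_{\inn(a)}/p_{\out(a)}$ and $\Delta_a=-\log r_a$.

\noindent $\bullet$ We say that $a$ {\it leaves} $J\subset I_n$ if $\inn(a)\in J$ and $\out(a)\notin J$. It {\it enters} $J$ if it leaves the complement.

\noindent $\bullet$ A {\it level set} of $p$ is a set $\{i: p_i\le\theta\}$ with $\theta>0$.
\end{notation}

\section{Orders, pools and integration rules} \label{section:rules}

\begin{Definition}[Order]
An order $a$ is given by its two tokens and a continuous, bounded, nondecreasing function $x_a:\R_{>0}\to\R_{\ge0}$. At prices $p$ it sells $x_a(r_a)$ units of $\inn(a)$, so its supply function is
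$$\varphi^a(p)=x_a(r_a)\,\big(e_{\inn(a)}-r_a\,e_{\out(a)}\big)$$
Its {\it size} is $b_a=\sup x_a$. It is a {\it market order} if $x_a$ is constant.
\end{Definition}

Every admissible trade order of \cite{Walraswap} is the sum of two such orders, one for each direction. This includes continuous limit sell orders and internal AMMs.

\subsection{Pools}

As in \cite[Appendix A]{Walraswap}, an {\it AMM function} is a bounded, nondecreasing, concave $f:\R_{\ge0}\to\R_{\ge0}$ with $f(0)=0$ and $0<f'(0)<\infty$, which is strictly concave where it is below its supremum. It gives the output of a swap in terms of the input, fees included. It is proved there that $f(t)-rt$ has a unique maximizer $h(r)$ for every $r>0$, and that $h$ is continuous, nonincreasing, and positive exactly for $r<f'(0)$. Set
$$G(r)=f(h(r)),\qquad s(r)=\frac{G(r)}{r}-h(r),\qquad S(\Delta)=s(e^{-\Delta})=\max_{t\ge0}\big(e^{\Delta}f(t)-t\big)$$

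\begin{Lemma} \label{lemma:S}
$S$ is nonnegative, nondecreasing and convex, and $S'(\Delta)=G(r)/r$ for $r=e^{-\Delta}$.
\end{Lemma}

\begin{proof}
$S$ is a maximum of convex nondecreasing functions, one of which is zero. For $\Delta<\Delta'$, using the maximizer of each problem in the other one gives
$$(e^{\Delta'}-e^{\Delta})\,G(e^{-\Delta})\le S(\Delta')-S(\Delta)\le(e^{\Delta'}-e^{\Delta})\,G(e^{-\Delta'})$$
and $G$ is continuous.
\end{proof}

\begin{Definition}[Pool] \label{def:pool}
A pool has two opposite directions $c$ and $\bar c$. At the start of the block they are described by AMM functions with $f_c'(0)f_{\bar c}'(0)\le1$. We assume:

(1) Two consecutive swaps in the same direction give the same output and final state as one swap of the total input.

(2) The net token vector obtained from a finite sequence of swaps is coordinatewise at most the one obtained from some single swap.

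\noindent The pool is {\it fee-free} if every swap is undone by swapping its output back.
\end{Definition}

Both conditions hold for a pool that moves along a fixed convex curve and sets its fees aside, as in Uniswap v3 \cite{Univ3}. Reinvesting the fees breaks (1). We denote by $C$ the finite set of directions of the listed pools, and by $h_c,G_c,s_c,S_c$ the functions associated to $f_c$.

\subsection{Integration rules}

\begin{Definition}[Integration rule] \label{def:rule}
An integration rule assigns to each $c\in C$ four functions $k_c,\gamma_c,\beta_c^{\inn},\beta_c^{\out}:\R_{>0}\to\R_{\ge0}$ such that, for all $r$,

(1) $\beta_c^{\inn}(r)\le\gamma_c(r)/r-k_c(r)$ and $\beta_c^{\out}(r)\le f_c(k_c(r))-\gamma_c(r)$.

(2) $k_c(r)\ge h_c(r)$.

\noindent The {\it virtual agent} of $c$ has the supply function $\varphi^c(p)=\gamma_c(r_c)\,\big(e_{\out(c)}-e_{\inn(c)}/r_c\big)$.
\end{Definition}

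{\bf Meaning of the conditions}

\medskip
(1) In the batch, the virtual agent sells $\gamma_c$ units of the output token at the uniform price. The settlement contract backs this trade by swapping $k_c$ units in the pool. The right-hand sides are the amounts of the two tokens left over. Of these, $\beta_c^{\inn}$ and $\beta_c^{\out}$ are burned, and the rest goes to the solver. ``Burned'' only means that the solver does not benefit from them.

(2) After the batch, the pool does not offer a better marginal rate than the batch did.

\medskip
No continuity is required. Condition (1) gives $rk_c\le\gamma_c\le f_c(k_c)$, so the four functions vanish for $r\ge f_c'(0)$. In particular, at most one direction of each pool is active. The dependence on $r_c$ alone corresponds to the locally computable responses of \cite{Augmenting}.

\begin{Examples} $ $

(I) The {\it burning rule} is
$$k_c=h_c,\qquad\gamma_c=G_c,\qquad\beta_c^{\inn}=s_c,\qquad\beta_c^{\out}=0$$

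(II) The payout of \cite[\S 8.10]{Walraswap} replaces $\beta_c^{\inn}$ by $(1-\alpha)s_c$, where $\alpha$ is the solver's share.

(III) The other virtual agent of \cite{Walraswap} has $k_c=h_c$ and $\gamma_c(r)=rh_c(r)$. Its surplus appears in the output token.

(IV) Average pricing takes for $k_c(r)$ the largest solution of $f_c(k)=rk$, and leaves no surplus. This is Trading Rule S of \cite{Augmenting}.
\end{Examples}

\section{The solver's problem} \label{section:solver}

Let $\OO$ be a finite set of genuine orders. The solver has unlimited holdings and values each token at a constant positive price. {\it From now on, we measure tokens in units that the solver values equally.} The value of a token vector is then the sum of its coordinates, and the fair rate of every pair is $1$. The burning rule is invariant under changes of units, so it can be applied without knowing the valuation. We say that the pools are {\it aligned} if $f_c'(0)\le1$ for all $c$. We do not assume this unless it is stated.

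The solver chooses a subset $\OO'\subset\OO$, adds market orders of its own, and names a price vector $p$ at which these orders and the virtual agents clear. The batch is settled against the start-of-block states of the pools. Afterwards, the solver swaps with the pools as it pleases. Clearing means that the solver's orders receive, in net terms, the vector
$$\Phi(p)=\sum_{a\in\OO'}\varphi^a(p)+\sum_{c\in C}\varphi^c(p)$$
Since $p\cdot\Phi(p)=0$, this vector is always a sum of pairwise trades at prices $p$. The solver can therefore impose any $p$, and we call $(\OO',p)$ its {\it strategy}. An honest solver takes $\OO'=\OO$ and $\Phi(p)=0$.

Without any batch, the solver could earn the arbitrage value $A=\sum_c s_c(1)$. This follows from Definition \ref{def:pool} (2), because at most one direction of each pool has $s_c(1)>0$. The {\it gain} $U(\OO',p)$ is the solver's profit in excess of $A$, with the best use of the pools after the batch.

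Let $V_c(t)$ be the supremum of the net value obtained from a pool by sequences of swaps that begin with input $t$ in direction $c$, the first swap included. Define the {\it waste} $w_c(t)=V_c(0)-V_c(t)$. By Definition \ref{def:pool} (1), a smaller first swap can be completed to a larger one. Hence $w_c$ is nonnegative and nondecreasing, and it vanishes on $[0,h_c(1)]$. For a fee-free pool, $w_c=0$.

\begin{Proposition} \label{prop:gain}
Write $B_c=\beta_c^{\inn}+\beta_c^{\out}$. Then
$$U(\OO',p)=\sum_{a\in\OO'}x_a(r_a)(1-r_a)-\sum_{c\in C}B_c(r_c)-\sum_{c\in C}w_c(k_c(r_c))$$
\end{Proposition}

\begin{proof}
The first sum is the value of $\sum_a\varphi^a(p)$. For each pool, let $c$ be its active direction, or either direction if none is active. The solver receives the value $\gamma_c-\gamma_c/r_c$ from the virtual agent, $(\gamma_c/r_c-k_c)+(f_c(k_c)-\gamma_c)-B_c$ from the leftovers, and $V_c(k_c)-(f_c(k_c)-k_c)$ from its later swaps. The total is $V_c(0)-w_c(k_c)-B_c$. The terms $V_c(0)$, one for each pool, add up to $A$.
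\end{proof}

\begin{Definition} \label{def:truthful}
A strategy is {\it truthful} if $\Phi(p)$ can be obtained by orders each of which sells a token $i$ for a token $j$ with $p_i/p_j\ge1$. A rule is {\it manipulation-proof} if, for every number of tokens, every valuation and every fixed $\OO'$, the supremum of $U(\OO',p)$ over truthful strategies equals its supremum over all $p$.
\end{Definition}

A truthful solver only makes trades that it would accept on their own merits. The definition is imposed for each $\OO'$, so it covers a solver that censors as well as one that must include every order but moves last.

\begin{Example}
Take a fee-free pool with $f_c'(0)=1$ and one market order of size $x$ in direction $c$. Use Example (II) with $\alpha=1$. Then $U=x(1-r)$, so the solver wants $r$ as small as possible. It gets there by selling $G_c(r)/r-x$ units next to the victim, at a loss that it recovers from the surplus and from the pool. This is a sandwich, and it is not truthful.
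\end{Example}

\begin{Lemma} \label{lemma:level}
A strategy is truthful if and only if $\sum_{i\in J}p_i\Phi_i(p)\ge0$ for every level set $J$ of $p$.
\end{Lemma}

\begin{proof}
Put $\psi_i=p_i\Phi_i(p)$. An order that sells $i$ for $j$ contributes a nonnegative multiple of $e_j-e_i$ to $\psi$. If $p_i\ge p_j$, every level set that contains $i$ contains $j$. This proves necessity.

Conversely, let $\theta_1<\dots<\theta_K$ be the distinct prices and let $i_l$ be a token of price $\theta_l$. Put $y_l=\sum_{p_i\le\theta_l}\psi_i\ge0$, so that $y_K=0$. The vector $\psi-\sum_{l<K}y_l(e_{i_l}-e_{i_{l+1}})$ has sum zero on each group of tokens of equal price. It is therefore obtained by trades within those groups.
\end{proof}

\section{The burning rule is manipulation-proof} \label{section:main}

We say that $p'$ is a {\it contraction} of $p$ if $p_i'/p_j'$ lies in the closed interval between $p_i/p_j$ and $1$, for all $i,j$. This relation is transitive.

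\begin{Theorem} \label{thm:main}
Consider the burning rule, with any orders, any pools as in Definition \ref{def:pool}, and any valuation. If $(\OO',p)$ is not truthful, there is a contraction $p'$ of $p$ such that $(\OO',p')$ is truthful and
$$U(\OO',p')>U(\OO',p)$$
In particular, the burning rule is manipulation-proof, and every optimal strategy is truthful.
\end{Theorem}

Passing from $p$ to $p'$ benefits the solver and also weakly improves every rate that was worse than fair. For the proof, fix $\OO'$ and consider the continuous function
$$U_0(p)=\sum_{a\in\OO'}x_a(r_a)(1-r_a)-\sum_{c\in C}S_c(\Delta_c)$$
Let $m_c=G_c(r_c)/r_c=S_c'(\Delta_c)$ be the amount bought by the virtual agent of $c$. For $J\subset I_n$, define
\begin{equation} \label{eq:E}
E_J=\sum_{a\text{ leaves }J}r_ax_a(r_a)-\sum_{a\text{ enters }J}r_ax_a(r_a)-\sum_{c\text{ leaves }J}m_c+\sum_{c\text{ enters }J}m_c
\end{equation}
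where $a\in\OO'$ and $c\in C$. Let $p^\varepsilon$ be obtained from $p$ by multiplying the prices in $J$ by $e^\varepsilon$.

\begin{Lemma} \label{lemma:shift}
(a) Suppose that the orders leaving $J$ have $r_a<1$ and those entering $J$ have $r_a>1$. Then
$$U_0(p^\varepsilon)-U_0(p)\ge-\varepsilon E_J+o(\varepsilon)\qquad\text{as }\varepsilon\downarrow0$$

(b) If $J=\{i:p_i\le\theta\}$, the hypothesis of (a) holds, and $\theta E_J\le\sum_{i\in J}p_i\Phi_i(p)$.
\end{Lemma}

\begin{proof}
(a) Only the terms that leave or enter $J$ change. The rate $r$ of such an order moves to $r'=re^{\pm\varepsilon}$, which lies between $r$ and $1$ for small $\varepsilon$. Since $x_a$ is nondecreasing, in both cases
$$x_a(r')(1-r')\ge x_a(r)(1-r')$$
So its term changes by at least $-\varepsilon rx_a(r)+o(\varepsilon)$ if it leaves $J$, and by at least $\varepsilon rx_a(r)+o(\varepsilon)$ if it enters $J$. For a direction $c$, the number $\Delta_c$ decreases by $\varepsilon$ if $c$ leaves $J$ and increases by $\varepsilon$ if $c$ enters $J$. Now apply Lemma \ref{lemma:S}.

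(b) The first assertion is clear. Agents with both tokens in $J$, or with neither, contribute zero to $\sum_{i\in J}p_i\Phi_i(p)$. The contributions of the others are
$$\begin{array}{lrcl}
a\text{ leaves }J: & p_{\out(a)}\,r_ax_a(r_a)&\ge&\theta\,r_ax_a(r_a)\\[2pt]
a\text{ enters }J: & -p_{\out(a)}\,r_ax_a(r_a)&\ge&-\theta\,r_ax_a(r_a)\\[2pt]
c\text{ leaves }J: & -p_{\inn(c)}\,m_c&\ge&-\theta\,m_c\\[2pt]
c\text{ enters }J: & p_{\inn(c)}\,m_c&\ge&\theta\,m_c
\end{array}$$
In the first and last lines, the price on the left is that of a token outside $J$. In the other two it is that of a token in $J$. Summing gives the result.
\end{proof}

Call $(\OO',p)$ {\it reduced} if $U_0(p')\le U_0(p)$ for every contraction $p'$ of $p$.

\begin{Lemma} \label{lemma:reduced}
(a) A reduced strategy satisfies $E_J\ge0$ for every level set $J$, and it is truthful.

(b) If $(\OO',p)$ is not reduced, there is a contraction $p'$ of $p$ such that $(\OO',p')$ is reduced and $U(\OO',p')>U(\OO',p)$. In particular, every maximizer of $U(\OO',\cdot)$ is reduced.
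\end{Lemma}

\begin{proof}
(a) For a level set $J$ and small $\varepsilon>0$, the vector $p^\varepsilon$ is a contraction of $p$. Lemma \ref{lemma:shift} (a) gives $E_J\ge0$. Lemmas \ref{lemma:shift} (b) and \ref{lemma:level} then give truthfulness.

(b) The contractions of $p$ with first coordinate $1$ form a compact set. Let $p'$ maximize $U_0$ on it. It is reduced by transitivity, and $U_0(p')>U_0(p)$. It remains to compare the waste. If $r_c<1$, then $r_c'\ge r_c$, so $w_c(h_c(r_c'))\le w_c(h_c(r_c))$. If $r_c\ge1$, then $r_c'\ge1$, so $h_c(r_c')\le h_c(1)$ and the new waste is zero. Proposition \ref{prop:gain} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lemma:reduced} (a), the strategy is not reduced. Part (b) provides $p'$, and $(\OO',p')$ is truthful by part (a).
\end{proof}

\noindent {\bf Relation to monopoly pricing}

\medskip
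A monopolist who sells substitutes has no use for a loss leader \cite[Chapter 1]{Tirole}. Theorem \ref{thm:main} is a statement of this kind for a barter market. The additional difficulty is that the solver can take back from the pools whatever it loses to them. The identity $S_c'=m_c$ resolves it: the marginal burn is exactly the amount that the virtual agent buys.

\subsection{Comparison with the honest price}

\begin{Corollary}
Let $n=2$, and let $r^0$ be a rate $p_1/p_2$ at which $\Phi=0$. Under the burning rule, a truthful strategy either has $\Phi(p)=0$ or has a rate between $r^0$ and $1$.
\end{Corollary}

\begin{proof}
$\Phi_1$ is a nondecreasing function of $r=p_1/p_2$. Suppose $\Phi(p)\ne0$. If $r<1$, Lemma \ref{lemma:level} gives $\Phi_1(p)>0$, so $r>r^0$. The case $r>1$ is symmetric.
\end{proof}

On a network, the same protection holds for a victim that is alone in the batch, if the pools are fee-free and aligned.

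\begin{Proposition} \label{prop:lone}
Consider the burning rule with fee-free aligned pools. Suppose that all the orders of $\OO'$ sell $i$ for $j$, and that they sell a positive amount at a price vector $p^0$ with $\Phi(p^0)=0$. Then every maximizer $p$ of $U(\OO',\cdot)$ satisfies $p_i/p_j\ge p^0_i/p^0_j$.
\end{Proposition}

\begin{proof}
Let $x=\sum_ax_a$, $r=p_i/p_j$ and $r^0=p_i^0/p_j^0$. The superscript $0$ indicates evaluation at $p^0$. By alignment, active directions have $r_c^0<1$, so $G_c^0\le m_c^0$ for all $c$. Summing all the coordinates of $\Phi(p^0)$ gives $x(r^0)(1-r^0)\ge0$, so $r^0\le1$.

Suppose $r<r^0$. Scale $p$ so that $p_i=p_i^0$, and let $J=\{l:p_l\le p_l^0\}$. Then $i\in J$ and $j\notin J$. Since $U=U_0$, Lemma \ref{lemma:shift} (a) gives $E_J\ge0$. A direction leaving $J$ has $r_c<r_c^0$, hence $m_c\ge m_c^0$. A direction entering $J$ has $m_c\le m_c^0$. Therefore
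$$r\,x(r)\ \ge\sum_{c\text{ leaves }J}m_c^0-\sum_{c\text{ enters }J}m_c^0\ \ge\ r^0x(r^0)$$
The second inequality comes from summing the coordinates of $\Phi(p^0)$ outside $J$ and using $G_c^0\le m_c^0$. This is impossible, because $r<r^0$, $x(r)\le x(r^0)$ and $x(r^0)>0$.
\end{proof}

\section{Uniqueness of the burning rule} \label{section:unique}

\begin{Theorem} \label{thm:unique}
A manipulation-proof integration rule for a fee-free pool is the burning rule. It suffices to assume manipulation-proofness in the markets that consist of this pool and market orders, on any number of tokens.
\end{Theorem}

The proof tests the rule against long chains of market orders. This yields a differential inequality for the burn, which forces it to be as large as Definition \ref{def:rule} allows.

\begin{proof}
Fix a direction $c$ and drop it from the notation. Choose the valuation so that $f'(0)=1$. For $\Delta\ge0$, evaluate the rule at $r=e^{-\Delta}$ and write
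$$M(\Delta)=\gamma(r)/r,\qquad B(\Delta)=\beta^{\inn}(r)+\beta^{\out}(r),\qquad\ell(\Delta)=h(r)-f(h(r))$$
We have $M(0)=B(0)=0$. Since $t-f(t)$ is nondecreasing, $\ell$ is nonnegative, nondecreasing and continuous. Definition \ref{def:rule} gives $B\le(M-k)+(f(k)-e^{-\Delta}M)$, where both brackets are nonnegative. Using $k\ge h$ we get
\begin{equation} \label{eq:budget}
B(\Delta)\le M(\Delta)(1-e^{-\Delta})-\ell(\Delta)
\end{equation}
Multiplying the second bracket by $e^\Delta$ we get instead
\begin{equation} \label{eq:BS}
B(\Delta)\le e^\Delta f(k)-k\le S(\Delta)
\end{equation}
For $\Delta>0$, equality throughout (\ref{eq:BS}) requires $\gamma=f(k)$, $k=h$ and $\beta^{\inn}=M-k$, which is the burning rule. All rules vanish for $r\ge1$. So it is enough to prove $B\ge S$.

\medskip
{\it Step 1: the chain.} Take tokens $1,\dots,N+1$, with $\inn(c)=1$ and $\out(c)=N+1$. For each $l\le N$, include a market order of size $x>0$ that sells $l$ for $l+1$. Put $\Delta=\log(p_{N+1}/p_1)$. Since $1-r\le-\log r$, the orders contribute at most $x\Delta$ to $U$. Hence $U\le0$ if $\Delta\le0$. If $\Delta\ge0$, the opposite direction is inactive and $U\le x\Delta-B(\Delta)$. Equal rates along the chain give $U=xN(1-e^{-\Delta/N})-B(\Delta)$, which tends to this bound as $N\to\infty$.

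Let $p$ be truthful with $\Delta>0$, and let $J=\{l:p_l\le p_1\}$. The chain starts in $J$ and ends outside it, so it leaves $J$ one more time than it enters. An order that leaves contributes at most $xp_1$ to $\sum_{l\in J}p_l\Phi_l$, and one that enters contributes at most $-xp_1$. The virtual agent contributes $-p_1M(\Delta)$. Lemma \ref{lemma:level} gives $M(\Delta)\le x$. Letting $N\to\infty$, manipulation-proofness implies
\begin{equation} \label{eq:P}
P(x):=\sup_{\Delta\ge0}\big(x\Delta-B(\Delta)\big)=\sup_{\Delta\in T_x}\big(x\Delta-B(\Delta)\big),\qquad T_x=\{\Delta\ge0:M(\Delta)\le x\}
\end{equation}

\medskip
{\it Step 2: every $T_x$ is bounded.} By (\ref{eq:budget}), $B\le x$ on $T_x$. If some $T_x$ were unbounded, $P(x')$ would be infinite for every $x'>0$. By (\ref{eq:P}), every $T_{x'}$ would then be unbounded. But $M(\Delta)\ge h(e^{-1})>0$ for $\Delta\ge1$, so $T_{x'}$ is bounded for small $x'$. Consequently $P$ is a finite convex function on $[0,\infty)$, with $P(0)=0$.

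\medskip
{\it Step 3: a differential inequality.} Let $b(\Delta)=\sup_{x\ge0}(x\Delta-P(x))$. This function is convex and nondecreasing, with $0\le b\le B\le S$, so it is continuous on $[0,\infty)$. Fix $\Delta>0$ at which $b$ is differentiable, and let $x>b'(\Delta)$. Take a maximizing sequence in $T_x$ for (\ref{eq:P}), converging to some $\Delta^*$. By (\ref{eq:budget}),
$$P(x)\ge x(\Delta^*-1+e^{-\Delta^*})+\ell(\Delta^*)$$
From $b\le B$ we get $x\Delta^*-b(\Delta^*)\ge P(x)$, while $xt-b(t)\le P(x)$ for every $t\ge0$. So $\Delta^*$ maximizes the concave function $xt-b(t)$, whose derivative at $\Delta$ is positive. Hence $\Delta^*\ge\Delta$, and by monotonicity the last display holds with $\Delta$ in place of $\Delta^*$. Let $x\downarrow b'(\Delta)$. By the convexity of $P$ and of $b$,
$$b'(\Delta)(\Delta-1+e^{-\Delta})+\ell(\Delta)\le P(b'(\Delta))\le\sup_{t\ge0}\big(b'(\Delta)\,t-b(t)\big)=b'(\Delta)\Delta-b(\Delta)$$
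That is, $b\le(1-e^{-\Delta})\,b'-\ell$ almost everywhere.

\medskip
{\it Step 4: conclusion.} By Lemma \ref{lemma:S}, $S=(1-e^{-\Delta})S'-\ell$. The difference $D=S-b\ge0$ therefore satisfies $(1-e^{-\Delta})D'\le D$, and
$$\left(\frac{D}{e^\Delta-1}\right)'=\frac{e^\Delta\big((1-e^{-\Delta})D'-D\big)}{(e^\Delta-1)^2}\le0$$
almost everywhere. The quotient is locally Lipschitz on $(0,\infty)$, so it is nonincreasing. It tends to $0$ as $\Delta\downarrow0$, because $0\le D\le S$ and $S(0)=S'(0)=0$. Thus $D=0$, and $B\ge b=S$.
\end{proof}

\section{Bounds on extractable value} \label{section:bounds}

For a direction $c$, let
$$\lambda_c(y)=\inf\{t-y: t\ge0,\ f_c(t)\ge y\}$$
be the value lost in obtaining $y$ units of its output token. For $d\in\R^n$, let
$$\Lambda(d)=\inf\Big\{\sum_{c\in C}\lambda_c(y_c)\ :\ y\ge0,\ \sum_{c\in C}y_c\,(e_{\inn(c)}-e_{\out(c)})=d\Big\}$$
with $\inf\emptyset=\infty$. This is the least loss with which the pools can carry the imbalance $d$. Let $X=\sum_{a\in\OO}b_a$ be the total size of the genuine orders, assumed positive, and let $Y=X+\sum_cG_c(1)$. For aligned pools, $Y=X$ and $A=0$.

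\begin{Theorem} \label{thm:bounds}
Consider the burning rule.

(a) Every strategy satisfies $U\le\Lambda(d)$, where $d=\sum_{a\in\OO'}x_a(r_a)(e_{\inn(a)}-e_{\out(a)})$.

(b) Every reduced strategy, and in particular every optimal one, satisfies for all $i,j$
$$\log\frac{p_j}{p_i}\le\frac{\max\big\{0,\ \Lambda\big(2Y(e_i-e_j)\big)+A\big\}}{Y}$$
\end{Theorem}

\begin{proof}
If $f_c(t)\ge y\ge0$, then $S_c(\Delta)\ge e^\Delta y-t\ge(1+\Delta)y-t$. Thus
\begin{equation} \label{eq:young}
y\Delta\le\lambda_c(y)+S_c(\Delta)\qquad\text{for all }y\ge0,\ \Delta\in\R
\end{equation}
Let $u=\log p$, coordinatewise.

(a) For any flow $y$ that is feasible for $d$,
$$\sum_ax_a(r_a)(1-r_a)\le\sum_ax_a(r_a)\Delta_a=-d\cdot u=\sum_cy_c\Delta_c\le\sum_c\lambda_c(y_c)+\sum_cS_c(\Delta_c)$$
The result follows from Proposition \ref{prop:gain}.

(b) We may assume $\delta=u_j-u_i>0$. Let $\bar u$ be the truncation of $u$ to $[u_i,u_j]$, and put $\bar\Delta_c=\bar u_{\out(c)}-\bar u_{\inn(c)}$. Consider a level set $J=\{l:u_l\le\tau\}$. An order leaving it has $r_ax_a(r_a)\le b_a$, and a direction entering it has $m_c\le G_c(1)$. So $E_J\ge0$ implies $\sum_{c\text{ leaves }J}m_c\le Y$. Integrating over $\tau\in[u_i,u_j]$ gives
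\begin{equation} \label{eq:coarea}
\sum_{c\,:\,\bar\Delta_c>0}m_c\,\bar\Delta_c\le Y\delta
\end{equation}
If $\bar\Delta_c>0$, then $\bar\Delta_c\le\Delta_c$, and convexity gives $S_c(\bar\Delta_c)\le S_c(0)+m_c\bar\Delta_c$. Otherwise $S_c(\bar\Delta_c)\le S_c(0)$. Since $\sum_cS_c(0)=A$, any flow $y$ feasible for $2Y(e_i-e_j)$ satisfies, by (\ref{eq:young}),
$$2Y\delta=\sum_cy_c\bar\Delta_c\le\sum_c\lambda_c(y_c)+A+Y\delta$$
Subtract $Y\delta$ and take the infimum over $y$.
\end{proof}

The comparison with a flow of twice the volume is borrowed from selfish routing \cite{RT}. The solver's own orders do not appear in either bound, and both bounds apply to market orders.

\subsection{Constant-product networks} \label{subsec:cp}

In this subsection the pools are fee-free constant-product pools that start at fair rates and connect all the tokens. A pool then has equal reserves $D$ of its two tokens, and $f(t)=Dt/(D+t)$ in both directions. For $\Delta\ge0$ one computes
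\begin{equation} \label{eq:cp}
S(\Delta)=D(e^{\Delta/2}-1)^2\ge\frac{D\Delta^2}{4},\qquad S'(\Delta)\ge\frac{D\Delta}{2}
\end{equation}
Let $L$ be the Laplacian of the graph in which each pool is an edge of weight $D/2$. Let $L^+$ be its pseudoinverse, and let $R_{ij}=(e_i-e_j)^TL^+(e_i-e_j)$ be the effective resistance. Define
$$Q(\OO)=\max_{\OO'\subset\OO}\ \frac12\,d_{\OO'}^T\,L^+d_{\OO'},\qquad d_{\OO'}=\sum_{a\in\OO'}b_a\,(e_{\inn(a)}-e_{\out(a)})$$

\begin{Theorem} \label{thm:cp}
On such a network, under the burning rule, every strategy has $U\le Q(\OO)$. Every reduced strategy, and in particular every optimal one, has $p_i/p_j\ge\exp(-XR_{ij})$ for all $i,j$.
\end{Theorem}

\begin{proof}
We keep the notation of the previous proof. By (\ref{eq:cp}),
$$U\le-d\cdot u-\frac12u^TLu\le\frac12d^TL^+d$$
The last expression is convex in the executed amounts, so it is largest when each of them is $0$ or $b_a$. For the second assertion, the Cauchy--Schwarz inequality, (\ref{eq:cp}) and (\ref{eq:coarea}) give
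$$\frac{\delta^2}{R_{ij}}\le\bar u^TL\bar u\le\sum_{c\,:\,\bar\Delta_c>0}m_c\bar\Delta_c\le X\delta$$
so $\delta\le XR_{ij}$.
\end{proof}

We now compare this with arbitrary mechanisms, which need not use uniform prices or batches. Let $\OO$ consist of market orders, and let $\varepsilon\OO$ be the same orders with sizes $\varepsilon b_a$. A mechanism is {\it self-financed} if it settles the submitted orders using only the tokens that they pay and swaps in the pools. It {\it fills orders at nearly fair rates} if, whenever a subset of $\varepsilon\OO$ is submitted, each of its orders pays at most $\varepsilon b_a$ units of its input token and receives at least $(1-o(1))\varepsilon b_a$ units of its output token, as $\varepsilon\to0$.

The honest batch of the burning rule has both properties. It exists by \cite[Theorem 6.4]{Walraswap}. Also, $\Phi(p)=0$ implies $\sum_{c\text{ leaves }J}G_c(r_c)\le\varepsilon X$ for every level set $J$, so all its rates tend to $1$.

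\begin{Theorem} \label{thm:lower}
On such a network, consider any self-financed mechanism that fills orders at nearly fair rates. A solver that chooses which orders of $\varepsilon\OO$ are submitted, and swaps afterwards, can gain at least $\varepsilon^2Q(\OO)-o(\varepsilon^2)$. Under the burning rule, no strategy gains more than $\varepsilon^2Q(\OO)$.
\end{Theorem}

\begin{proof}
The second assertion is Theorem \ref{thm:cp}. For the first, submit a subset $\OO'$ that attains $Q(\OO)$, and put $d=d_{\OO'}$. Let $z$ be the net token vector that the mechanism takes from the pools. At prices $p$, the reserves of a pool between $i$ and $j$ are always worth at least $2D\sqrt{p_ip_j}$. Therefore
\begin{equation} \label{eq:support}
p\cdot z\le\sum_{\text{pools}}D\,(\sqrt{p_i}-\sqrt{p_j})^2\qquad\text{for all }p\in\PP_n
\end{equation}
In particular $\sum_iz_i\le0$. The hypotheses give $z\ge-\varepsilon d-o(\varepsilon)$ coordinatewise, and $\sum_id_i=0$. Hence $z=-\varepsilon d+o(\varepsilon)$. Apply (\ref{eq:support}) with $p=(1,\dots,1)-\varepsilon L^+d$ to obtain
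$$\sum_iz_i+\varepsilon^2d^TL^+d\le\frac{\varepsilon^2}{2}\,d^TL^+d+o(\varepsilon^2)$$
By undoing the swaps, the solver gains $-\sum_iz_i\ge\varepsilon^2Q(\OO)-o(\varepsilon^2)$.
\end{proof}

\subsection{Without the burn}

Uniform prices alone leave a gain of first order in the size of the orders, however deep the pools are.

\begin{Proposition} \label{prop:noburn}
Suppose that the pools are fee-free, that the rule burns nothing, and that every order is executed in full at the rate $1-\sigma$, where $0<\sigma<1$. Then some strategy gains at least $\sigma X/4$.
\end{Proposition}

\begin{proof}
We use a random directed cut. Choose each $p_i$ independently and uniformly in $\{1-\sigma,1\}$, and include the orders with $r_a=1-\sigma$. Each order is included with probability $1/4$, and then contributes $\sigma b_a$ to $U$.
\end{proof}

For example, take one constant-product pool with $D=10^7$ and one order of size $10^4$. Without the burn, the solver gains $100$ if the order tolerates a slippage of $1\%$, and $500$ if it tolerates $5\%$. Under the burning rule it gains at most $10$, even from a market order.

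\section{Application to the exchange protocol} \label{section:protocol}

\subsection{What the settlement contract must check}

The results apply to anonymous solvers once the contract enforces three conditions in addition to uniform prices.

\medskip
(a) The listed pools are in their start-of-block states.

(b) Each listed direction is swapped by the amount $h_c(r_c)$.

(c) The surplus $s_c(r_c)$ is collected in the input token and withheld from the solver and the builder.

\medskip
These conditions refer only to the submitted batch and to the chain. They do not require knowledge of the omitted orders, or of which orders belong to the solver. The list of pools can be short, since the bounds hold for whichever pools are listed.

Condition (a) cannot be dropped. A solver that first moves fee-free pools to the prices $p$ makes the surplus zero, and Proposition \ref{prop:noburn} applies. As for (c), on fee-free pools every share $\alpha>0$ in Example (II) destroys manipulation-proofness, by Theorem \ref{thm:unique}. The damage is gradual: in the setting of Subsection \ref{subsec:cp}, the proof of Theorem \ref{thm:cp} gives $U\le Q(\OO)/(1-\alpha)$ for $\alpha<1$.

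\subsection{Censorship} \label{subsec:censorship}

By Proposition \ref{prop:gain}, the solver wants to omit exactly the orders that would trade at a better than fair rate. No integration rule avoids this. Take a fee-free pool with $f_c'(0)=1$ and two opposite market orders of size $x$. Including both gives $U\le x(2-r-1/r)\le0$. Including only the one in direction $c$ gives $U\ge x(1-e^{-\Delta})-S_c(\Delta)$, by (\ref{eq:BS}), and this is positive for small $\Delta>0$.

The incentive can be removed when the contract knows the fair rates, as it does in the setting of Subsection \ref{subsec:cp}. Execute every order at the rate $\min\{r_a,1\}$, and give the solver the difference.

\begin{Proposition}
Under the burning rule with this modification, including all of $\OO$ is optimal at every $p$, and the resulting gain is $\max_{\OO'\subset\OO}U(\OO',p)$. Every optimal $p$ satisfies the bound on rates of Theorem \ref{thm:bounds}, and on a network as in Subsection \ref{subsec:cp} both bounds of Theorem \ref{thm:cp}.
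\end{Proposition}

\begin{proof}
An order now contributes $x_a(r_a)\max\{1-r_a,0\}\ge0$. This proves the first sentence. If $p$ is optimal, then $(\{a:r_a\le1\},p)$ is an optimal strategy for the unmodified rule, and the theorems apply to it.
\end{proof}

The modification departs from uniform pricing only for orders that would otherwise have been censored.

\subsection{Limits of the model}

The solver controls a single block. One that also controls the previous block chooses the initial states of the pools, which amounts to dropping condition (a). We ignore gas costs and protocol fees, and we assume that the solver has no stake in the pools or in the burned tokens. The burning rule does not correct stale pool prices: the arbitrage value $A$ stays with the builder, and staleness enters Theorem \ref{thm:bounds} through $\Lambda$, $Y$ and $A$. Finally, as in \cite{Walraswap}, traders pay the final marginal rate of the pools. For a small order in a constant-product pool, this is about twice the slippage of a swap that nobody attacks. Theorem \ref{thm:unique} shows that, for fee-free pools, no manipulation-proof integration rule can avoid that cost.

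\appendix

\section{Pools with more than two tokens} \label{app:multi}

A fee-free pool on several tokens is described by the set $T$ of net token vectors that can be taken from it, starting from its initial state. A trader can move it from any point of $T$ to any other and receives the difference. We assume that $\pi(p)=\max_{z\in T}p\cdot z$ is attained and continuously differentiable on $\PP_n$, so that the maximizer is $z(p)=\nabla\pi(p)$. We also assume:

\medskip
(1) $z(p^0)=0$ for some $p^0\in\PP_n$.

(2) The tokens are substitutes: $z_i(p)$ is nonincreasing in $p_j$ for $j\ne i$.

\medskip
A weighted geometric mean pool, with reserves $D_i$ and weights $\omega_i$ of sum $1$, has
$$z_i(p)=D_i-\frac{\omega_i}{p_i}\prod_j\left(\frac{p_jD_j}{\omega_j}\right)^{\omega_j}$$
and satisfies both conditions.

To divide the surplus $\pi(p)$ among the tokens, we use the serial cost sharing formula of Friedman and Moulin \cite{FM}. With $\vee$ denoting the coordinatewise maximum, set
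$$\beta_i(p)=-\frac{p_i^0}{p_i}\int_{p_i/p_i^0}^\infty z_i(p\vee tp^0)\,dt$$
The integrand vanishes for large $t$. It is nonpositive by (1) and (2), because $p\vee tp^0\ge tp^0$ with equality in coordinate $i$. So $\beta$ is nonnegative, continuous and homogeneous of degree $0$. By (2), $\beta_i$ is nondecreasing in $p_j$ for $j\ne i$. Integrating the derivative of $t\mapsto\pi(p\vee tp^0)$ gives $p\cdot\beta(p)=\pi(p)$.

The contract takes $z(p)$ from the pool and burns $\beta(p)$. The virtual agent is $\varphi=z-\beta$, which satisfies $p\cdot\varphi(p)=0$. For two tokens this is the burning rule.

\begin{Proposition}
Theorem \ref{thm:main} remains true when pools of this kind are added with this rule.
\end{Proposition}

\begin{proof}
Include their arbitrage values in $A$. As in Proposition \ref{prop:gain}, each new pool adds the term $-\sum_i\beta_i(p)$ to $U$, with no waste. We add the same term to $U_0$. Let $J=\{i:p_i\le\theta\}$ and $\eta=\beta(p^\varepsilon)-\beta(p)$. By monotonicity and homogeneity, $\eta_i\ge0$ outside $J$ and $\eta_i\le0$ in $J$. Hence
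$$\theta\sum_i\eta_i\le p\cdot\eta=\pi(p^\varepsilon)-\pi(p)-(e^\varepsilon-1)\sum_{i\in J}p_i\beta_i(p^\varepsilon)=\varepsilon\sum_{i\in J}p_i\varphi_i(p)+o(\varepsilon)$$
Together with Lemma \ref{lemma:shift} for the other terms, this gives
$$U_0(p^\varepsilon)-U_0(p)\ge-\frac{\varepsilon}{\theta}\sum_{i\in J}p_i\Phi_i(p)+o(\varepsilon)$$
where $\Phi$ now includes the new virtual agents. By Lemma \ref{lemma:level}, reduced strategies are truthful. The proof of Lemma \ref{lemma:reduced} (b) is unchanged.
\end{proof}

\end{document}
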